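# The Price of a Wrong Prediction in Dynamic Maximal Independent Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a graph on $n$ vertices whose Maximal Independent Set (MIS) must be maintained explicitly under edge updates, where a predicted sequence of $u\ge n$ updates is available for preprocessing. Khan and Kumar [arXiv 2026] gave a fully dynamic algorithm for this model with $O(un)$ preprocessing time. Its update time includes the total degree of the vertices whose MIS status changes. This quantity depends on the algorithm, and it can be as large as the graph after a single mistake. We study what can be guaranteed in terms of the *error* $\eta$ alone, the number of edges in which the real and predicted graphs differ.

1. *One error.* With $O(un)$ preprocessing time, a wrong update can be handled in $O(1)$ worst-case time while $\eta\le1$. Our main result is that this is optimal under the Orthogonal Vectors hypothesis. If the first wrong update takes $n^{o(1)}$ worst-case time, then the preprocessing and an error-free run together need $un^{1-o(1)}$ time. Against an adaptive adversary that keeps $\eta\le 1$, the same preprocessing time is needed even for $n^{o(1)}$ amortized update time.
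2. *Many errors.* After expected polynomial preprocessing time, a wrong update takes $O(\eta\,(n\log n)^{2/3})$ worst-case time for every $\eta\le n^{1/3}/(12\ln^{2/3}n)$.
3. *Decremental MIS.* Under the Online Matrix-Vector hypothesis, no algorithm with polynomial preprocessing time handles every deletion in $n^{o(1)}(1+\eta)^{1-\varepsilon}$ worst-case time. The same proof shows that the elementary $O(n)$ worst-case bound without predictions is optimal up to subpolynomial factors.

## 1 Introduction

A dynamic graph algorithm keeps a solution up to date while edges are inserted and deleted. It is *fully dynamic* if it accepts both kinds of update, and *decremental* if it accepts only deletions. We consider the *Maximal Independent Set (MIS)* problem, which asks for a set $\mathcal M$ of pairwise non-adjacent vertices such that every other vertex has a neighbour in $\mathcal M$. Throughout, $\mathcal M$ is maintained *explicitly*: after each update, the algorithm lists the vertices that enter or leave it.

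On a graph with $n$ vertices and $m$ edges, counting the MIS neighbours of every vertex gives $O(n)$ amortized update time. In the decremental setting it gives $O(n)$ worst-case time [AOSS18]. In terms of $m$, the amortized bound of $O(m^{3/4})$ [AOSS18] was improved to $O(m^{2/3})$ [GK21], and recently to $\tilde O(m^{5/8})$ by a randomized algorithm that tolerates an adaptive adversary [CFZ26]. Against an oblivious adversary, expected polylogarithmic time suffices [BDH+19, CZ19].

On the negative side, one update in a fully dynamic sequence can force $\Omega(n)$ changes to $\mathcal M$ [AOSS18]. Bernstein et al. [BBF+26] showed that combinatorial algorithms need $n^{1-o(1)}$ amortized time against an adaptive adversary, under the combinatorial Boolean matrix multiplication hypothesis. Their adversary chooses up to $\Theta(n^2)$ edges adaptively.

In the *prediction model*, the algorithm may preprocess a forecast of the update sequence, and its running time should degrade gradually as the forecast gets worse. General algorithms and lower bounds for such models appear in [BFNP24, HSSY24, LS24]. Khan and Kumar [KK26] introduced the model for MIS. Their fully dynamic algorithm has $O(un)$ preprocessing time and takes $O(\eta_e+\eta_v^*)$ worst-case time per update after the first mistake. Their decremental algorithm takes $O(\eta_v)$ time. Here $\eta_e$ counts the distinct edges updated since the first mistake, $\eta_v$ counts the vertices whose MIS status has changed since then, and $\eta_v^*$ is the total degree of those vertices.

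As they point out, $\eta_v$ and $\eta_v^*$ depend on which MIS is maintained. These quantities can also be large when the prediction is almost perfect. In two disjoint cliques of equal size, one unexpected edge between the two MIS vertices gives $\eta_v^*=\Theta(n)$. In other graphs, an unlucky MIS gives $\eta_v^*=\Theta(m)$. This raises two questions. Can the MIS be chosen in advance so that *every* small error is cheap to repair? What does such a choice cost?

### Our Results

An update is *correct* if it is the next update of the predicted sequence, and *wrong* otherwise. The *error* $\eta$ is the number of edges in which the real and predicted graphs differ, and it satisfies $\eta\le\eta_e$. We assume $u\ge n$. Section 2 gives the formal definitions and the two hypotheses.

**1. Fully dynamic MIS with one error**

**Theorem 1 (One error).** An MIS can be maintained deterministically with $O(un)$ preprocessing time and space so that, while the error is at most $1$, a wrong update takes $O(1)$ worst-case time and a correct update takes $O(1)$ amortized time.

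**Theorem 2 (Lower bound for one error).** Assume the Orthogonal Vectors hypothesis, and let $\varepsilon>0$ and $\tau\ge0$ be constants. No fully dynamic algorithm that maintains an MIS explicitly has either of the following guarantees.

* **(a)** For $\tau<1/2$: the preprocessing and an error-free run take $O(un^{1-2\tau-\varepsilon})$ time together, and the first wrong update takes $O(n^\tau)$ worst-case time. This covers randomized algorithms that succeed with high probability against an oblivious adversary.
* **(b)** For $\tau<1/3$: the preprocessing takes $O(un^{1-2\tau-\varepsilon})$ time, and the amortized update time is $O(n^\tau)$ against an adaptive adversary that never lets the error exceed $1$.

**2. Fully dynamic MIS with many errors**

**Theorem 3 (Many errors).** Let $k$ be an integer with $1\le k\le n^{1/3}/(12\ln^{2/3}n)$. After $O(kun^2)$ expected preprocessing time, an MIS can be maintained deterministically so that a wrong update with error $\eta\le k$ takes $O(\eta\,(n\log n)^{2/3})$ worst-case time. A correct update with error $\eta\le k$ takes this time plus $O(1)$ amortized time.

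**3. Decremental MIS**

**Theorem 4 (Decremental lower bound).** Assume the Online Matrix-Vector hypothesis, and let $\varepsilon>0$ be a constant. No decremental algorithm with polynomial preprocessing time maintains an MIS explicitly in $O(n^{1-\varepsilon})$ worst-case time per update, correct or wrong, even if $\eta_e\le n$ is promised. This covers randomized algorithms that succeed with high probability against an oblivious adversary.

**Remark 5.** If the prediction is trusted completely, the algorithms of [BDH+19, CZ19] process it in expected polylogarithmic time per update. Theorems 1 and 2 show that being ready to repair *one* mistake quickly raises this cost to $n^{1-o(1)}$, and that $O(n)$ is enough. Hence, under the hypothesis, near-linear preprocessing is incompatible with smooth degradation in $\eta$, in either sense of Theorem 2.

**Remark 6.** Both lower bounds use explicit output. They say nothing about data structures that only answer membership queries. Theorem 2(a) also cannot be extended to *expected* time against an oblivious adversary, where [BDH+19, CZ19] apply.

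**Remark 7.** Several ingredients come from earlier work.

* The exchange step in Theorem 1 is standard local search [ARW12]. Charging work to the growth of the MIS follows [AOSS18, OSSW20].
* Large sets of twins were used in [AOSS18] to force many changes. The device of joining copies of an instance, so that only one copy can use a disabled vertex, is from [BBF+26]. Reductions from satisfiability to dynamic problems, and the rollback of updates, appear in [AV14].
* Lemma 14 adapts the sparsification property of random greedy MIS [ACG+15, AOSS19]. Forcing a vertex into the MIS only when it has few conflicts is also used in [CFZ26].

## 2 Preliminary

We write $N(v)$ for the set of neighbours of $v$, $N[H]$ for a set $H$ together with its neighbours, and $\triangle$ for symmetric difference. A vertex belongs to an MIS exactly when it has no neighbour in it. Since the output is explicit, an update that takes time $t$ changes the status of at most $t$ vertices. We work on a word RAM. *With high probability* means with probability at least $1-n^{-c}$, where the constant $c$ may be chosen freely.

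### Prediction Model

The algorithm receives an initial graph $\hat G_0$ and $u\ge n$ predicted updates. Let $\hat G_i$ be the graph after the first $i$ of them. The real graph $G$ starts as $\hat G_0$, and an index $i$ starts at $0$. A real update is *correct* if it equals the $(i+1)$-st predicted update, in which case $i$ increases by one. Otherwise it is *wrong*.

**Definition 8 (Error).** Let $F=E(G)\triangle E(\hat G_i)$. The error $\eta$ of an update is the larger of the values of $|F|$ before and after it.

A correct update leaves $F$ unchanged, and a wrong update toggles one edge of $F$. Hence $\eta\le\eta_e$. An algorithm has amortized update time $t$ if its first $\ell$ updates take at most $t(\ell+u)$ time, for every $\ell$.

Both of our algorithms precompute a *reference* MIS $\mathcal M_i$ of each $\hat G_i$, and store the lists $\mathcal M_{i-1}\triangle\mathcal M_i$. Their output is $\mathcal M_i\triangle D$ for a *repair* $D$. On an update they undo $D$, apply the next stored list if the update is correct, and compute a new repair from $F$.

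The set $F$, and the adjacency lists and matrices of $G$ and $\hat G_i$, are maintained in $O(1)$ time per update using $O(n^2)=O(un)$ space. If the error exceeds the bound in the theorem, an MIS is computed from scratch.

The basic model of [KK26] stops advancing $i$ at the first wrong update. Our algorithms may do the same. Their worst-case bounds then apply to every later update whose error is within the stated range.

### Known results and hypotheses

Let $\mathit{count}[v]=|N(v)\cap\mathcal M|$. The *simple rule* of [AOSS18] handles an update by removing one endpoint if an inserted edge joins two vertices of $\mathcal M$. It then greedily adds vertices of count zero. It removes at most one vertex, and takes $O(n)$ time plus $O(n)$ time per change.

**Orthogonal Vectors (OV) hypothesis.** For every $\delta>0$ there is a constant $c$ such that no randomized algorithm solves the following problem in $O(Q^{2-\delta})$ time. Given two sets of $Q$ vectors in $\{0,1\}^{d}$ with $d=\lceil c\log Q\rceil$, decide whether some $a$ in the first set and $b$ in the second satisfy $a\cdot b=0$. This follows from the randomized Strong Exponential Time Hypothesis [Wil05].

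**Online Matrix-Vector (OMv) hypothesis.** For no $\delta>0$ can a randomized algorithm multiply an $N\times N$ Boolean matrix by $N$ vectors, arriving online, in $O(N^{3-\delta})$ total time.

**Theorem 9 ([HKNS15]).** Under the OMv hypothesis, no algorithm can preprocess an $N\times N$ Boolean matrix $X$ in polynomial time and then answer $N$ online queries in $O(N^{3-\delta})$ total time, for a constant $\delta>0$ and with error probability at most $1/3$. A query consists of sets $\alpha,\beta\subseteq[N]$ and asks whether $X$ has a $1$ in $\alpha\times\beta$.

We use none of the hypotheses recently refuted in [AV26], which include 3SUM, APSP and hinted variants of OMv.

## 3 Fully Dynamic MIS with One Error

We choose the reference MIS so that each of its vertices can be replaced by at most one other vertex.

### 3.1 Data Structure

For $x\in\mathcal M$, let $P(x)=\{v: N(v)\cap\mathcal M=\{x\}\}$ be the set of its *private neighbours*. A *substitute* for $x$ is a vertex of $P(x)$ adjacent to all other vertices of $P(x)$. We call $\mathcal M$ *settled* if every $x\in\mathcal M$ with $P(x)\neq\emptyset$ has a substitute.

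Each $\mathcal M_i$ will be settled. For each $i$ we store all counts, and one substitute for every vertex that needs one.

### 3.2 Algorithm

**Preprocessing.** Start with any MIS of $\hat G_0$ and process the predicted updates by the simple rule. At the start, and after each update, repeat the following round until $\mathcal M$ is settled.

1. Compute the sets $P(x)$, and choose any $w_x$ in each nonempty one.
2. Test whether each $w_x$ is adjacent to all other vertices of $P(x)$. If so, store these substitutes and stop.
3. Otherwise, take $x$ and $v\in P(x)\setminus\{w_x\}$ with $v$ not adjacent to $w_x$. Perform an *exchange*: remove $x$, add $w_x$ and $v$, and extend the set greedily to an MIS.

**Update.** The repair is empty except in two cases.

* The set $F$ consists of an extra edge $xy$ with $x,y\in\mathcal M_i$. Remove $x$, and add its substitute if $P(x)\ne\emptyset$.
* The set $F$ consists of a missing edge $xv$ with $x\in\mathcal M_i$ and $\mathit{count}[v]=1$. Add $v$.

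### 3.3 Correctness

In the first case, $x$ is now dominated by $y$. The only other vertices that lose all their MIS neighbours are those of $P(x)$. The substitute has no neighbour in $\mathcal M_i\setminus\{x\}$, and it dominates the rest of $P(x)$.

In the second case, $v$ is the only vertex left undominated. In every other case, $\mathcal M_i$ is still an MIS.

### 3.4 Analysis

Along with its count, each vertex keeps the sum of the identifiers of its MIS neighbours. This identifies the neighbour when the count is one. The sets $P(x)$ are disjoint, so a round takes $O(n)$ time plus $O(n)$ time per change to $\mathcal M$.

An exchange increases $|\mathcal M|$, and a predicted update decreases it by at most one. Hence there are at most $n+u$ exchanges. There are then at most $n+2u$ removals and at most $2n+2u$ additions. The preprocessing therefore takes $O(un)$ time, and the stored lists have total length $O(u)$. A repair has at most two vertices and is found in $O(1)$ time. This proves **Theorem 1**. ∎

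## 4 Lower Bound for One Error

We now show that the factor $n$ in this preprocessing time is necessary. The predicted sequence presents the vectors $b$ of an OV instance one at a time. For each $b$, every MIS falls into one of three cases:

* it certifies that no vector is orthogonal to $b$;
* it contains a vector orthogonal to $b$;
* it can be forced to change in many vertices by one edge insertion.

### 4.1 Construction

Suppose an algorithm as in Theorem 2 exists. Take an OV instance with two sets of $Q$ vectors of dimension $d=O(\log Q)$, and call the second set $B$. Put $N=\lceil\sqrt Q\rceil$. Split the first set into at most $N$ blocks of $N$ vectors, repeating vectors if necessary. We treat each block $A$ separately. Give its members distinct labels $\mathrm{id}(a)\in\{0,1\}^L$, where $L=\lceil\log_2N\rceil$.

Let $n=6N$. Let the integer $t=O(n^\tau)$, $t\ge1$, bound the update time in (a) or (b), and put $s=4t$. The graph contains three copies of the following gadget.

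* There is a *vector vertex* for each $a\in A$. These $N$ vertices form a clique.
* For each $j\in[d]$, $\ell\in[L]$ and $\sigma\in\{0,1\}$, there is a *class* $C_{j,\ell,\sigma}$ of $s$ vertices.
* The vertex $a$ is adjacent to all of $C_{j,\ell,\sigma}$ if $a_j=1$ and $\mathrm{id}(a)_\ell=\sigma$.

The gadget has no other edges. It has $2dLs\le N$ class vertices when $N$ is large. We add isolated vertices to reach $n$ vertices in total.

For $b\in B$, call a class $C_{j,\ell,\sigma}$ and its vertices *live* if $b_j=1$, and *dead* if $b_j=0$. The graph $G_b$ consists of the three gadgets and all edges between dead vertices of *different* copies.

The predicted sequence starts from the empty graph and inserts the gadget edges. Then, for each $b\in B$, it inserts the additional edges of $G_b$ and deletes them again. Its length is
$$u\le n^2+6Q(2dLs)^2=\tilde O(Qn^{2\tau}).$$

### 4.2 Reduction

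Given an MIS $\mathcal M$ of $G_b$, call a copy *clean* if $\mathcal M$ contains none of its vector vertices and none of its dead vertices. We let the algorithm preprocess the predicted sequence, and then feed it this sequence. Whenever the graph is $G_b$, we pause and run the following test.

1. If some copy is clean, conclude that no vector of $A$ is orthogonal to $b$, and resume the sequence.
2. Otherwise, take vector vertices $x,y\in\mathcal M$ from different copies. If $x\cdot b=0$ or $y\cdot b=0$, report an orthogonal pair and stop.
3. Otherwise, perform a *probe*: insert the edge $xy$ and delete it again. Return to step 1.

The edge of a probe occurs nowhere in the predicted sequence. Thus both updates of a probe are wrong, and the error never exceeds $1$.

### 4.3 Correctness

The first lemma justifies steps 1 and 2.

**Lemma 10.** Let $\mathcal M$ be an MIS of $G_b$. If some copy is clean, then $a\cdot b\ne0$ for all $a\in A$. If no copy is clean, then $\mathcal M$ contains vector vertices from two different copies.

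*Proof.* In a clean copy, each vector vertex $a$ has a neighbour in $\mathcal M$. All neighbours of $a$ lie in its own copy, so this neighbour belongs to a live class $C_{j,\ell,\sigma}$. Then $a_j=b_j=1$.

Dead vertices of different copies are adjacent, so at most one copy has a dead vertex in $\mathcal M$. If no copy is clean, each of the other copies has a vector vertex in $\mathcal M$. ∎

The second lemma shows that a probe is expensive, whichever MIS the algorithm moves to.

**Lemma 11.** Let $\mathcal M$ be an MIS of $G_b$ containing vector vertices $x,y$ from different copies, with $x\cdot b\ne0$ and $y\cdot b\ne0$. Then every MIS $\mathcal M'$ of $G_b+xy$ satisfies $|\mathcal M'\setminus\mathcal M|\ge s$.

*Proof.* By symmetry, assume $x\notin\mathcal M'$. We work in the copy of $x$. Choose $j$ with $x_j=b_j=1$.

The vector vertices form a clique, so $\mathcal M'$ contains at most one of them. If it contains one, say $z$, choose $\ell$ with $\mathrm{id}(z)_\ell\ne\mathrm{id}(x)_\ell$. Otherwise choose any $\ell$. Let $C=C_{j,\ell,\mathrm{id}(x)_\ell}$.

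Every vertex of $C$ is adjacent to $x$, so $C\cap\mathcal M=\emptyset$. Since $C$ is live, its only neighbours are vector vertices of this copy. By the choice of $\ell$, none of these neighbours is in $\mathcal M'$. Maximality now gives $C\subseteq\mathcal M'$. ∎

### 4.4 Analysis

From the reported changes, we keep track of the vector vertex of each copy that is in $\mathcal M$, if any. For each copy and each coordinate $j$, we also keep the number of MIS vertices in the classes $C_{j,\cdot,\cdot}$. Steps 1 and 2 then take $O(d)$ time.

**Guarantee (a).** By Lemma 11, the first probe would be a first wrong update taking at least $s>t$ time. A deterministic algorithm is therefore never probed.

For a randomized algorithm, fix $b$ and a pair $x,y$. Consider the fixed update sequence that follows the prediction up to $G_b$ and then inserts $xy$. If the first probe occurs at $(b,x,y)$, then the algorithm violates its guarantee on this sequence. Over all blocks there are at most $NQn^2\le n^5$ such sequences. By a union bound, with high probability all outputs are correct and no probe occurs.

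The time spent on one block is thus
$$O(un^{1-2\tau-\varepsilon}+ud)=\tilde O(QN^{1-\delta}),\qquad \delta=\min\{\varepsilon,\,1-2\tau\}.$$

**Guarantee (b).** After $R$ probes, at most $u+2R$ updates have been made. Lemma 11 and the amortized bound give
$$4tR=sR\le t(2u+2R).$$
Hence $R\le u$, and all updates together take $O(tu)$ time. For a randomized algorithm this holds with high probability, and we abort if $R$ exceeds $u$. The time spent on one block is
$$O(un^{1-2\tau-\varepsilon}+ut+ud)=\tilde O(QN^{1-\delta}),\qquad\delta=\min\{\varepsilon,\,1-3\tau\}.$$

In both cases $\delta>0$, and $\delta$ does not depend on the constant in $d=O(\log Q)$. Summing over the blocks, we solve OV in $\tilde O(QN^{2-\delta})=\tilde O(Q^{2-\delta/2})$ time, contradicting the hypothesis. This proves **Theorem 2**. ∎

**Remark 12.** Suppose the preprocessing and the error-free run take $O(un^{1-\gamma})$ time for some $0<\gamma\le1$. Taking $\tau=\gamma/4$ and $\varepsilon=\gamma/2$ in (a) shows that the first wrong update cannot take $O(n^{\gamma/4})$ time. Thus the exponent of $n$ in Theorem 1 is optimal under the OV hypothesis.

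## 5 Fully Dynamic MIS with Many Errors

Substitutes do not suffice for several errors. Two substitutes may be adjacent, and a vertex may lose several MIS neighbours at once. We instead store several *backups* close to the reference MIS. Each backup is cheap to repair unless an error touches one of its *critical* vertices. The critical sets are disjoint, so some backup is always usable.

### 5.1 Data Structure

Put
$$\Delta=\lceil(n\ln n)^{1/3}\rceil,\qquad q=\frac{3\ln n}{\Delta}.$$
A *scale* is a power of two $K$ with $2\le K<4k$. The bound on $k$ gives $(K+1)q\le1$, and in particular $K\le\Delta$. Let $\rho_K=2Kqn$.

For each index $i$ and each scale $K$, we store disjoint vertex sets $A_0,\dots,A_K$ as a colouring, and one backup for each set. In the following, neighbourhoods refer to $\hat G_i$.

The backup for $A_j$ consists of an MIS $B$ of $\hat G_i$ and a critical set $H\subseteq B\cap A_j$. Call a vertex $v$ *exposed* if
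$$v\notin N[H]\quad\text{and}\quad|N(v)\cap B|\le K.$$
Let $W$ be the set of exposed vertices. Every stored backup has two properties.

* **Sparsity.** Every vertex outside $N[H]$ has at most $\Delta$ neighbours in $W$.
* **Proximity.** $|B\triangle\mathcal M_i|\le3\rho_K$.

We store the list $B\triangle\mathcal M_i$ and the membership array of $B$. We also store $|N(v)\cap B|$ for every $v$, and the list $N(v)\cap W$ for every $v\notin N[H]$.

### 5.2 Algorithm

**Building the backups.** Let $\mathcal M$ be the current MIS of $\hat G_i$, and fix a scale $K$. Each vertex independently joins one of $A_0,\dots,A_K$, each with probability $q$, or joins none of them. The backup for $A_j$ is built as follows.

1. Set $B=\mathcal M$ and $H=\emptyset$.
2. While some currently exposed vertex has not been examined, examine the smallest such vertex $v$. If $v\in A_j$, then add $v$ to $H$, replace $B$ by $(B\setminus N(v))\cup\{v\}$, and extend $B$ greedily to an MIS in a fixed vertex order.

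An examined vertex lies outside $N[H]$ at the time it is examined. Hence no critical vertex is ever removed, and $H\subseteq B$ throughout.

We redraw the colouring if some $|A_j|$ exceeds $2qn$ or some backup is not sparse.

**Preprocessing.** Start with any MIS of $\hat G_0$ and process the predicted updates by the simple rule. At the start, and after each update, build the backups for all scales. If a backup of scale $K$ has $|B|\ge|\mathcal M|+\rho_K$, then *restart*: replace $\mathcal M$ by $B$ and build all backups again. When no restart occurs, store $\mathcal M$ as $\mathcal M_i$, together with its backups.

**Update.** If $F$ is empty, so is the repair. Otherwise, let $S$ be the set of endpoints of $F$, and let $K$ be the smallest scale with $K\ge2|F|$. There are $K+1$ disjoint sets $A_j$ and $|S|\le K$, so some $A_j$ avoids $S$. Take its backup $(B,H)$.

1. Find the set $U$ of vertices outside $B\cup S$ that have no neighbour in $B\setminus S$.
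2. Greedily compute an MIS $J$ of the subgraph induced by $U$.
3. Starting from $(B\setminus S)\cup J$, consider the vertices of $S$ in turn. Add each one that has no neighbour in the current set in the real graph $G$.

The repair is the symmetric difference of the resulting set and $\mathcal M_i$.

### 5.3 Correctness

The graphs $G$ and $\hat G_i$ differ only in edges inside $S$. Steps 1 and 2 therefore produce an MIS of $G-S$, and step 3 extends it to an MIS of $G$. The next lemma shows that the stored lists suffice to find $U$.

**Lemma 13.** Every vertex of $S\cap B$ lies outside $N[H]$. Every vertex of $U$ is exposed and has a neighbour in $S\cap B$.

*Proof.* Since $H\subseteq A_j$, we have $H\subseteq B\setminus S$. The first claim follows because $B$ is independent.

Let $v\in U$. Its neighbours in $B$ form a nonempty subset of $S$. So there are at most $K$ of them, and none is in $H$. Also $v\notin H$, because $v\notin B$. Hence $v$ is exposed. ∎

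The exposed set changes during the construction, and it can grow as well as shrink. The following argument does not depend on how it changes.

**Lemma 14.** For a fixed $\mathcal M$, $K$ and $j$, the backup is sparse with probability at least $1-n^{-2}$.

*Proof.* Reveal whether a vertex belongs to $A_j$ only when it is examined. Each vertex is examined at most once, and the next vertex is determined by the earlier answers. So each answer is positive with probability $q$, conditioned on all earlier answers.

Fix a vertex $w$. If an examined neighbour of $w$ belongs to $A_j$, then it joins $H$, and $w$ stays in $N[H]$ from then on. At the end, every vertex of $W$ has been examined.

Suppose that $w\notin N[H]$ at the end and that $w$ has more than $\Delta$ neighbours in $W$. Then at least $\Delta$ neighbours of $w$ were examined, and the first $\Delta$ of them all gave negative answers. This has probability at most $(1-q)^\Delta\le n^{-3}$. A union bound over $w$ completes the proof. ∎

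**Lemma 15.** Every stored backup satisfies proximity. A restart that increases $|\mathcal M|$ by $g$ changes the status of at most $3g$ vertices.

*Proof.* Each vertex added to $H$ removes at most $K$ vertices from $B$. Hence $|\mathcal M\setminus B|\le K|A_j|\le\rho_K$. With $g=|B|-|\mathcal M|$, we get
$$|B\triangle\mathcal M|=2|\mathcal M\setminus B|+g\le2\rho_K+g.$$
A stored backup has $g<\rho_K$, and a restart has $g\ge\rho_K$. ∎

### 5.4 Analysis

**Preprocessing time.** A Chernoff bound gives $\Pr[|A_j|>2qn]\le e^{-qn/3}\le n^{-2}$. Together with Lemma 14, this shows that a colouring is rejected with probability at most $2(K+1)/n^2\le1/2$.

We test the sizes of the sets $A_j$ first. Building one backup then removes at most $\rho_K\le2n$ vertices, and hence adds $O(n)$ vertices. Each change and each examination takes $O(n)$ time, and the lists take $O(n^2)$ time to compute. There are $O(k)$ backups over all scales, so building all of them takes $O(kn^2)$ expected time.

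Only predicted updates decrease $|\mathcal M|$, and each removes at most one vertex. Thus the additions made by the simple rule and the gains of all restarts sum to at most $n+u$. In particular there are $O(u)$ restarts, and the preprocessing takes $O(kun^2)$ expected time. By Lemma 15, the lists $\mathcal M_{i-1}\triangle\mathcal M_i$ have total length $O(u)$.

**Update time.** The backup is chosen in $O(K)$ time from the colours of the vertices of $S$.

For step 1, scan the lists $N(x)\cap W$ for $x\in S\cap B$. By Lemma 13, these lists are stored and they cover $U$. A listed vertex $v\notin S$ belongs to $U$ exactly when it occurs $|N(v)\cap B|$ times. This takes $O(K\Delta)$ time, and shows that $|U|\le K\Delta$.

Since $U\subseteq W$, step 2 scans one list of length at most $\Delta$ for each chosen vertex. It takes $O(K\Delta^2)$ time.

In step 3, the number of neighbours of $x\in S$ in $(B\setminus S)\cup J$ is
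$$|N(x)\cap B|-|N(x)\cap B\cap S|+|N(x)\cap J|.$$
The first term is stored. The other two terms, and the conflicts inside $S$ in the real graph, are found by $O(K\Delta)$ adjacency tests. So step 3 takes $O(K^2\Delta)=O(K\Delta^2)$ time.

Moving from $\mathcal M_i$ to $B$ takes $O(\rho_K)$ time. As $K<4\eta$, the total is
$$O\!\left(K\Delta^2+\frac{Kn\log n}{\Delta}\right)=O\!\left(\eta\,(n\log n)^{2/3}\right).$$
The same bound covers undoing the previous repair. The properties of the backups were verified during preprocessing, so these bounds hold for every update sequence. This proves **Theorem 3**. ∎

## 6 Lower Bound for Decremental MIS

Under deletions, an MIS can be maintained with at most one change per update. A lower bound must therefore come from the time needed to *find* the change. We use the predicted deletions to lock one vertex into the MIS. Wrong deletions at this vertex then select an induced subgraph on which the algorithm has to compute an MIS.

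### 6.1 Construction

Let $X$ be an $N\times N$ Boolean matrix. The graph has two sides,
$$V_0=\Lambda_0\cup W_0,\qquad V_1=\Lambda_1\cup W_1\cup Z.$$
Each of $W_0$ and $W_1$ is a copy of the bipartite graph of $X$, with $N$ row vertices and $N$ column vertices. We take $|\Lambda_0|=|\Lambda_1|=2N$ and $|Z|=N$. There are no other edges within a side, and initially all edges between the two sides are present.

Thus $n=9N$. Suppose the worst-case update time is $t=O(n^{1-\varepsilon})$, where we may assume $\varepsilon<1$. For large $N$ we have $t<N$.

A *phase* $(P,\Lambda,W)$ processes the vertices $h\in P$ in a fixed order. For each $h$, it deletes the edges from $h$ to the first half $\Lambda'$ of $\Lambda$, then those to the second half $\Lambda''$, and then those to $W$. The moment between the two halves is the *checkpoint* of $h$.

The predicted sequence consists of the phase $(V_0,\Lambda_1,W_1)$, then the phase $(Z,\Lambda_0,W_0)$, and then the deletion of all remaining edges. At the start of either phase, every vertex of $\Lambda\cup W$ has exactly $P$ as its set of neighbours outside $W$.

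### 6.2 Reduction

Call a checkpoint *locked* if $\Lambda'\subseteq\mathcal M$ and $\Lambda''\cap\mathcal M=\emptyset$.

**Preprocessing.** Let the algorithm preprocess the predicted sequence. Feed it this sequence until it reaches a locked checkpoint. Let this be the checkpoint of $h$ in the phase $(P,\Lambda,W)$.

**Query.** Given $(\alpha,\beta)$, let $Y\subseteq W$ consist of the rows in $\alpha$ and the columns in $\beta$. Delete the edges from $h$ to $Y$. Answer that $X$ has no $1$ in $\alpha\times\beta$ exactly when $Y\subseteq\mathcal M$. Finally, restore every memory cell that was changed during the query.

### 6.3 Correctness

Vertices with the same set of neighbours are *twins*. An MIS contains either all or none of a set of twins. Since $t<N$, we obtain the following.

**Observation 16.** If $N$ or more vertices remain twins throughout a series of updates, then their MIS status does not change during that series.

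**Lemma 17.** Some checkpoint is locked.

*Proof.* We first show that one of the two phases starts with $\Lambda\cap\mathcal M=\emptyset$. The initial MIS lies within one side. If it lies in $V_0$, then the first phase has this property. Otherwise it contains $Z$. The vertices of $Z$ remain twins during the first phase, so they stay in $\mathcal M$. They dominate $\Lambda_0$ at the start of the second phase, which then has the property.

At the end of such a phase, the vertices of $\Lambda$ are isolated, so $\Lambda\subseteq\mathcal M$. They are twins except while the edges from some $h$ to $\Lambda$ are being deleted. By Observation 16, there is an $h$ such that $\Lambda$ is outside $\mathcal M$ just before these deletions and inside $\mathcal M$ just after them.

During the first half of these deletions, the vertices of $\Lambda''$ remain twins. So they are still outside $\mathcal M$ at the checkpoint. During the second half, the vertices of $\Lambda'$ remain twins. So they are already inside $\mathcal M$ at the checkpoint. ∎

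**Lemma 18.** After the deletions of a query, $\mathcal M\cap W$ is an MIS of the subgraph induced by $Y$.

*Proof.* Let $P'$ be the set of vertices of $P$ that come after $h$. Throughout the query, the vertices of $\Lambda'$ have neighbourhood $P'$, and those of $\Lambda''$ have neighbourhood $P'\cup\{h\}$. By Observation 16, $\Lambda'$ stays inside $\mathcal M$ and $\Lambda''$ stays outside it. The first fact gives $P'\cap\mathcal M=\emptyset$, and the second then gives $h\in\mathcal M$.

At the end of the query, $h$ is adjacent to all of $W\setminus Y$, so none of these vertices is in $\mathcal M$. The vertices of $Y$ therefore have no MIS neighbour outside $Y$. The claim follows from the independence and maximality of $\mathcal M$. ∎

Thus $Y\subseteq\mathcal M$ exactly when $Y$ is independent, and the query is answered correctly.

### 6.4 Analysis

The preprocessing takes polynomial time. A query makes at most $2N\le n$ wrong deletions and takes $O(Nt)$ time, including the rollback. Hence $N$ queries take $O(N^{3-\varepsilon})$ time, contradicting Theorem 9.

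For a randomized algorithm, note that there are $5N$ checkpoints. Every sequence that we might run is determined by a checkpoint and a query. A union bound over these $O(N^2)$ fixed sequences, and the predicted sequence itself, shows that all answers are correct with high probability. This proves **Theorem 4**. ∎

**Remark 19.** In these sequences $\eta$, $\eta_e$ and $\eta_v$ are all at most $n$. So under the OMv hypothesis, the $O(\eta_v)$ bound of [KK26] cannot be made polynomially sublinear in any of these measures. An algorithm may also ignore its prediction. Hence the $O(n)$ worst-case bound for decremental MIS is optimal up to subpolynomial factors, although $O(1)$ amortized time is achievable [GK21].

## 7 Conclusion

We determined the cost of preparing an explicit dynamic MIS for one wrong prediction. Linear preprocessing time per predicted update gives constant update time. Under the OV hypothesis, nearly linear time per predicted update is necessary for any subpolynomial worst-case guarantee. With polynomial preprocessing, the dependence on the changed vertices can be replaced by a bound in $\eta$ and $n$ that is sublinear for up to about $n^{1/3}$ errors. For deletions, the linear worst-case dependence on the error is optimal under the OMv hypothesis.

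Two gaps remain. We have no lower bound matching Theorem 3, and we do not know whether polynomial preprocessing permits explicit $\mathrm{poly}(\eta,\log n)$ update time. We have also shown the trade-off of Theorem 2 to be tight only for subpolynomial update time.
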